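\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\pv}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\qv}[1]{[\![ #1]\!]}

\begin{document}
\title{A necessary and sufficient condition for recursive quantum filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine all continuous measurements of $n$ bosonic output fields which admit a recursive quantum filter. We work on a finite time interval, with vacuum input and bounded system coefficients. The measurement is an arbitrary causal positive operator valued measure, and no stochastic differential equation is assumed for it. We prove that the conditional state of every qubit can be updated recursively if and only if the detector remembers the past field only through its record. In that case the filter of every system is a jump-diffusion equation. Its linear form is driven by $n^2+2n$ real martingales which do not depend on the system, and we describe exactly which martingales occur. If the measured observables also commute, then at almost every instant the filter is that of homodyne detectors and displaced photon counters on orthogonal, record-dependent modes. As an application, for measurements with constant coefficients, we replace the invertibility assumption in the filter of Emzir, Woolley and Petersen \cite{EWP} by a necessary and sufficient condition.
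\end{abstract}

\section{Introduction}

A filter is useful in real time because it is recursive: the new estimate is computed from the old estimate and the record, without revisiting the earlier dynamics of the system. For a quantum system, the conditional state exists under any causal measurement of the output field. Whether it can be computed recursively depends on the detector.

The theory of quantum filters is due to Belavkin \cite{Bel}; see Ref.~\cite{BvHJ} for an introduction. Emzir, Woolley and Petersen \cite{EWP} considered several simultaneous outputs, each a linear combination of annihilation, creation and counting processes. They obtained a filter which is linear in the innovations, assuming that the correlation matrix $\Sigma$ of the outputs is invertible. Their filter was later extended to single-photon inputs \cite{DZA}. Other recent work treats squeezed inputs \cite{GR} and unbounded coefficients \cite{Kol}.

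On the side of the detector, the most general results known to us are of two kinds. Results of the first kind allow adaptive measurements, but prescribe their form. In Refs.~\cite{Bel,BvH,Nur} the output is assumed to be a quantum stochastic integral, and the adaptive filters of Ref.~\cite{BvH} require a coefficient with bounded inverse. In Refs.~\cite{BH,Bar24} the measurement is constructed from given diffusive and jump noises. Results of the second kind derive the form, but exclude adaptation. The principal one is Holevo's L\'evy--Khinchin formula for convolution semigroups of instruments \cite{Hol,Maa}. Within the diffusive class, complete parameterizations are given in Refs.~\cite{WD,CW}.

In this article we assume neither a form for the measurement nor independent increments. We ask only that the conditional state of a qubit can be updated by some measurable rule. We show that this holds exactly when the detector has \emph{classical memory}, in the sense of Definition~\ref{def:memory}. The filter of every system then reads
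\begin{align}
d\pi_t(X)={}&\pi_t(\mathcal L X)\,dt+2\re\sum_{k=1}^n\big[\pi_t(XL_k)-\pi_t(X)\pi_t(L_k)\big]dw^k_t\nonumber\\
&+\int\Big[\frac{\pi_{t-}(\mathcal J X)}{\pi_{t-}(\mathcal J I)}-\pi_{t-}(X)\Big]\big(d\mu-\pi_{t-}(\mathcal J I)\,d\nu_t\,dt\big).\label{eq:filter}
\end{align}
The first term is the unconditional evolution. The process $w$ is a continuous innovation, $\mu$ is a random measure of detection events, and $\mathcal J$ is the completely positive map attached to an event. The events may be infinite in number and in type. We parameterize all such detectors by a martingale and an increasing matrix process. For commuting observables we prove more: at almost every instant there are at most $n$ signals, each of homodyne or counting type. The two kinds of detection studied in Ref.~\cite{EWP} are therefore forced by commutativity and recursion.

We then return to the measurements of Ref.~\cite{EWP} with constant coefficients, and find exactly when the filter is linear in the innovations. Invertibility of $\Sigma$ is not necessary. When there are fewer outputs than channels, it is not sufficient either.

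The proofs use three known ideas: the reference probability method with a displaced field \cite{BvH}, the toy Fock space \cite{Mey}, and the link between Fock space and normal martingales \cite{Mey,Eme}. The orthogonality in Theorem~\ref{thm:proj} has a precedent in the structure equations for vector normal martingales \cite{AE,ADP}. To our knowledge, the equivalence in Theorem~\ref{thm:main} and the resulting classification of measurements are new.

Throughout, the horizon $T$ and the number of channels $n$ are finite, and the input is the vacuum. The system coefficients are deterministic, bounded and piecewise norm continuous in time. Thus the detector may be adaptive, but we do not treat feedback acting on the system. We use Refs.~\cite{Par,Mey} for quantum stochastic calculus and Ref.~\cite{JS} for classical stochastic calculus.

\section{Preliminary}

\subsection{Notation}

Hilbert spaces are separable, and inner products are linear in the second argument. The adjoint of an operator is $X^*$. For scalar vectors and matrices, $\bar x$, $x^\top$ and $x^\dagger$ are the conjugate, the transpose and the conjugate transpose, and $C^+$ is the Moore--Penrose inverse. The quadratic and predictable covariations of classical processes are $\qv{\cdot,\cdot}$ and $\pv{\cdot,\cdot}$; both are bilinear. The stochastic exponential is $\mathcal E$, and increments are written $m_{s,t}=m_t-m_s$.

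\subsection{Open Quantum System with Multiple Channels}

Let $\Gamma_{s,t}$ be the symmetric Fock space over $L^2([s,t];\C^n)$, so that
$\Gamma=\Gamma_{0,T}=\Gamma_{0,s}\otimes\Gamma_{s,t}\otimes\Gamma_{t,T}$.
We regard each factor as a subspace of $\Gamma$ by tensoring with the vacuum $\Phi$. The exponential vectors are $e(f)$, and their normalizations are the coherent vectors $\psi(f)$. The fundamental processes are $A_k$, $A_k^*$ and $\Lambda_{jk}$. Put $\chi^k_{s,t}=(A_k^*(t)-A_k^*(s))\Phi$.

Let $\mathsf k$ be a Hilbert space. A function $a\in L^2([0,T];\mathsf k\otimes\Gamma)$ is \emph{adapted} if $a(t)\in\mathsf k\otimes\Gamma_{0,t}$. The integral $\int a\,d\chi^k$ equals $\sum_i a(t_i)\otimes\chi^k_{t_i,t_{i+1}}$ for adapted step functions, and it extends isometrically to all adapted $a$. Integrals with different $k$ are orthogonal. Every vector of $\Gamma$ orthogonal to $\Phi$ has the form $\sum_k\int_0^T a_k\,d\chi^k$ \cite{Mey}.

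A \emph{system} consists of a Hilbert space $\mathsf h$, coupling operators $L_1(t),\dots,L_n(t)$, a Hamiltonian $H(t)$ and an initial state $\rho_0$. It is a \emph{qubit} if $\mathsf h=\C^2$. Set
\[
K=-iH-\tfrac12\sum_kL_k^*L_k,\qquad \mathcal LX=K^*X+XK+\sum_kL_k^*XL_k .
\]
Let $v\in\mathsf k=\mathsf h\otimes\mathsf h$ purify $\rho_0$, with system operators acting on the first factor. If $U_t$ is the Hudson--Parthasarathy unitary, then $\Psi_t=U_t(v\otimes\Phi)$ is the unique solution of
\begin{equation}
d\Psi_t=K\Psi_t\,dt+\sum_kL_k\Psi_t\,d\chi^k,\qquad\Psi_0=v\otimes\Phi.\label{eq:Psi}
\end{equation}
The scattering matrix does not appear, because the input is the vacuum.

\subsection{Causal Measurements}

\begin{definition}
A \emph{causal measurement} is a filtered measurable space $(\Omega,(\F_t)_{t\le T})$ with a normalized positive operator valued measure $M$ on $\F_T$, acting in $\Gamma$, such that $M(E)$ acts only on the factor $\Gamma_{0,t}$ when $E\in\F_t$. The filtration is taken to be right continuous and complete for the null sets of $M$. The measurement is \emph{projective} if every $M(E)$ is a projection.
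\end{definition}

Projective measurements are the measurements of adapted families of commuting field observables. For a unit vector $\xi\in\Gamma$, write $P_\xi(E)=\langle\xi,M(E)\xi\rangle$. When the field is the output of a system, the record has the law $P(E)=\langle\Psi_T,M(E)\Psi_T\rangle$. For $E\in\F_t$, bounded $X$ and $u\ge t$, Eq.~\eqref{eq:Psi} and the isometry give
\begin{equation}
\frac{d}{du}\langle\Psi_u,(X\otimes M(E))\Psi_u\rangle=\langle\Psi_u,(\mathcal LX\otimes M(E))\Psi_u\rangle .\label{eq:master}
\end{equation}
The \emph{conditional state} $\rho_t$ is the $\F_t$-measurable random density operator for which $\pi_t(X)=\tr(\rho_tX)$ satisfies
\[
\int_E\pi_t(X)\,dP=\langle\Psi_t,(X\otimes M(E))\Psi_t\rangle,\qquad E\in\F_t .
\]
It exists because the trace class has the Radon--Nikodym property. In the projective case, $\pi_t(X)$ is the usual conditional expectation of $U_t^*XU_t$ given the output \cite{BvHJ}.

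\begin{definition}\label{def:rec}
A causal measurement has a \emph{recursive filter} if the following holds. For all $s<t$ and all qubit coefficients $(L,H)$ on $[s,t]$, there is a map $R(\omega,\rho)$, measurable for the product of $\F_t$ and the Borel sets, such that
\[
\rho_t=R(\omega,\rho_s)\qquad P\text{-a.s.}
\]
for every initial state and every choice of the coefficients before time $s$.
\end{definition}

The map $R$ may use the whole record up to time $t$. It need not be continuous, or come from a linear map.

\begin{definition}\label{def:memory}
A causal measurement has \emph{classical memory} if, for all $s<t$, $E\in\F_t$ and unit vectors $\xi'\in\Gamma_{s,t}$, there is a single function which is a version of $P_{\xi\otimes\xi'}(E\,|\,\F_s)$ for every unit vector $\xi\in\Gamma_{0,s}$.
\end{definition}

In words, the past field influences the future record only through the past record.

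\begin{remark}\label{rem:alg}
Let $M$ be projective, and let $\mathcal Z_t$ be the von Neumann algebra generated by $M(\F_t)$. If $\mathcal Z_t\subset\mathcal Z_s\otimes\mathcal B(\Gamma_{s,t})$ for all $s<t$, then $M$ has classical memory. Indeed, the partial expectation of $M(E)$ in the state $\xi'$ belongs to $\mathcal Z_s$, and it supplies the required function.
\end{remark}

\begin{example}\label{ex:parity}
Commutativity does not imply classical memory. Take $n=2$ and record only
\[
Z_t=\int_0^t(-1)^{\Lambda_{22}(u)}\,d(A_1+A_1^*)(u).
\]
Let $\xi'$ be coherent with amplitude $(1,0)$. Let $\xi$ be either the vacuum or a single photon in channel 2. In both cases $Z$ is a Wiener process on $[0,s]$, and $Z_{s,t}$ is Gaussian and independent of the past. Its mean is $2(t-s)$ in the first case and $-2(t-s)$ in the second.
\end{example}

\section{Main Results}

\subsection{A Coherent Reference State}

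The vacuum law of the record need not dominate the other laws, as photon counting shows. We call a continuous $z:[0,T]\to\C^n$ a \emph{reference amplitude} if $P_{\psi(z)}(E)=0$ implies $M(E)=0$.

We will use the following fact twice. An entire function with values in $L^1$ has a version with entire sample paths, because its Taylor series converges absolutely almost surely on every disc.

\begin{lemma}\label{lem:ref}
Every causal measurement has a reference amplitude.
\end{lemma}

\begin{proof}
Let $(\xi_j)_{j\geq1}$ be an orthonormal basis of $\Gamma$. The probability $P_*=\sum_j2^{-j}P_{\xi_j}$ has the same null sets as $M$. Choose continuous functions $g_1,g_2,\dots$ which are dense in $L^2$, and put
\[
g(\lambda)=\sum_{k\ge1}g_k\,\frac{\sin\pi(\lambda-k)}{\pi(\lambda-k)}\,e^{(k+\|g_k\|_\infty)(\lambda-k)} .
\]
This is an entire function with values in $C([0,T];\C^n)$, and $g(k)=g_k$. Let $\phi_j(\lambda)$ be the density of $\langle\xi_j,M(\cdot)e(g(\lambda))\rangle$ with respect to $P_*$, in a version which is entire in $\lambda$.

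Let $E_0$ be the event that all $\phi_j$ vanish identically. Then $M(E_0)e(g_k)=0$ for all $k$, so $M(E_0)=0$. Outside $E_0$, the $\phi_j$ have at most countably many common zeros. By Fubini's theorem there is a $\lambda$ such that, almost surely, some $\phi_j(\lambda)$ is non-zero. Take $z=g(\lambda)$. If $P_{\psi(z)}(E)=0$, then $M(E)e(z)=0$. Hence every $\phi_j(\lambda)$ vanishes almost everywhere on $E$, and $P_*(E)=0$.
\end{proof}

Fix a reference amplitude $z$. Let $Q=P_{\psi(z)}$ be the \emph{reference law}, with expectation $\E$, and put
\[
\ell_k=L_k-z_kI,\qquad\sigma_t(X)=\pi_t(X)\,\frac{dP}{dQ}\Big|_{\F_t}.
\]

We may reduce to $z=0$ as follows. Let $\mathcal W(f)$ be the Weyl operator, and replace $M$ by $\mathcal W(z)^*M\mathcal W(z)$ and $\Psi_t$ by $\mathcal W(z1_{[0,t]})^*\Psi_t$. By the quantum It\^o rule, the new vector solves Eq.~\eqref{eq:Psi} with $L$ replaced by $\ell$ and $K$ by $K+z^\dagger L-\frac12|z|^2$. This change of coefficients is a bijection on systems and is local in time. It preserves $\mathcal L$, $P$ and $\rho_t$. Since Weyl operators factorize over time intervals, Definitions~\ref{def:rec} and~\ref{def:memory} are both unaffected. In the next three lemmas we therefore take $z=0$.

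For $\xi,\eta\in\mathsf k\otimes\Gamma$, let $D_t(\xi,\eta)$ be the $Q$-density of $\langle\xi,M(\cdot)\eta\rangle$ on $\F_t$, and write $D_t[\xi]=D_t(\xi,\xi)$. These are martingales in $t$, and we take c\`adl\`ag versions. The form $D_t$ is sesquilinear and non-negative, so
\begin{equation}
|D_t(\xi,\eta)|^2\le D_t[\xi]D_t[\eta],\qquad\E D_t[\xi]=\|\xi\|^2,\qquad D_t[\Phi]=1.\label{eq:CS}
\end{equation}
Causality gives
\begin{equation}
\E[D_t(\xi',\eta')\,|\,\F_s]=\langle\xi',\eta'\rangle,\qquad\xi',\eta'\in\Gamma_{s,t}.\label{eq:causal}
\end{equation}

\subsection{Measurements with a Recursive Filter}

Both definitions will be compared with the factorization property
\begin{equation}
D_t(\xi\otimes\xi',\eta\otimes\eta')=D_s(\xi,\eta)\,D_t(\xi',\eta'),\label{eq:fact}
\end{equation}
required for all $s<t$, $\xi,\eta\in\Gamma_{0,s}$ and $\xi',\eta'\in\Gamma_{s,t}$.

\begin{lemma}\label{lem:fact}
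Classical memory is equivalent to \eqref{eq:fact}. A measurement with a recursive filter satisfies \eqref{eq:fact}.
\end{lemma}

\begin{proof}
For unit vectors, $P_{\xi\otimes\xi'}$ has density $D_s[\xi]$ on $\F_s$. If \eqref{eq:fact} holds, then $\E[1_ED_t[\xi']\,|\,\F_s]$ is the common version required in Definition~\ref{def:memory}. Conversely, the case $\xi=\Phi$ shows that any common version equals this function $Q$-a.s. Then $P_{\xi\otimes\xi'}(E)=\E(1_ED_s[\xi]D_t[\xi'])$ for all $E\in\F_t$, and polarization gives \eqref{eq:fact}.

Now suppose that the filter is recursive. Let $f$ and $g$ be piecewise continuous and supported in $[0,s)$ and $[s,t]$, respectively. We claim that
\begin{equation}
D_t[\psi(f+g)]=D_s[\psi(f)]\,D_t[\psi(g)].\label{eq:coh}
\end{equation}
The entire functions $D_s(\Phi,e(\lambda f))$ and $D_t(\Phi,e(\lambda g))$ equal $1$ at $\lambda=0$. By Fubini's theorem, both are almost surely non-zero for almost every $\lambda$. Both sides of \eqref{eq:coh} are continuous in probability as functions of $f$ and $g$. We may therefore assume that $D_s(\Phi,\psi(f))$ and $D_t(\Phi,\psi(g))$ are almost surely non-zero. By \eqref{eq:CS}, so are $D_s[\psi(f)]$ and $D_t[\psi(g)]$.

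Take a qubit with $H=0$ and $L=gI$ on $[s,t]$, and let $R$ be its update map. We compare two choices of $L$ on $[0,s)$, again with $H=0$. The initial state $\rho$ ranges over the open Bloch ball.

First let $L=0$ on $[0,s)$. Then $\rho_s=\rho_t=\rho$, and $P$ is equivalent to $Q$ on $\F_t$. Hence
\begin{equation}
R(\omega,\rho)=\rho\qquad Q\text{-a.s.}\label{eq:R1}
\end{equation}
Next let $L=f|1\rangle\langle1|$ on $[0,s)$. For $j,k\in\{0,1\}$ put
\[
C_{jk}=D_s(\psi(kf),\psi(jf)),\qquad C'_{jk}=D_t(\psi(kf+g),\psi(jf+g)).
\]
Let $\tau_C(\rho)$ be the entrywise product of $\rho$ and $C$, divided by its trace. Solving Eq.~\eqref{eq:Psi} gives $\rho_s=\tau_C(\rho)$ and $\rho_t=\tau_{C'}(\rho)$. Since $C'_{00}>0$, the laws $P$ and $Q$ are again equivalent on $\F_t$. Hence
\begin{equation}
R(\omega,\tau_C(\rho))=\tau_{C'}(\rho)\qquad Q\text{-a.s.}\label{eq:R2}
\end{equation}

By Fubini's theorem, for almost every $\omega$ both \eqref{eq:R1} and \eqref{eq:R2} hold for Lebesgue almost every $\rho$. The matrix $C$ is positive semidefinite and has no zero entry. So $\tau_C$ maps the open ball diffeomorphically onto an open subset of itself, the inverse being given by the reciprocal entries. In particular, preimages of null sets are null. We can thus choose $\rho$ so that \eqref{eq:R2} holds at $\rho$ and \eqref{eq:R1} holds at $\tau_C(\rho)$. Then $\tau_C(\rho)=\tau_{C'}(\rho)$. The diagonal entries give $C'_{11}/C'_{00}=C_{11}$, which is \eqref{eq:coh}.

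By \eqref{eq:CS} and \eqref{eq:causal}, both sides of \eqref{eq:fact} have $L^1$ norm at most $\|\xi\|\|\eta\|\|\xi'\|\|\eta'\|$. Integrate their difference over an event. A bounded sesquilinear form which vanishes on the pairs $(e(f),e(f))$, for $f$ in a dense subspace, is zero. This is because its value at $(e(f),e(f'))$ is antiholomorphic in $f$ and holomorphic in $f'$. Applying this first in $\Gamma_{0,s}$ and then in $\Gamma_{s,t}$ proves \eqref{eq:fact}.
\end{proof}

Under \eqref{eq:fact} we have $D_T(\xi,\eta)=D_t(\xi,\eta)$ for $\xi,\eta\in\Gamma_{0,t}$, so we write $D=D_T$. Expansion in a basis of $\mathsf k$ extends this, and \eqref{eq:fact} itself, to vectors $\xi,\eta$ with a factor in $\mathsf k$.

\begin{definition}
Consider a filtered probability space satisfying the usual conditions. A \emph{characteristic pair} $(m,B)$ consists of adapted c\`adl\`ag processes, both zero at time zero, such that
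\begin{enumerate}
\item[(i)] $m$ is a square integrable martingale in $\C^n$;
\item[(ii)] $B$ takes values in the Hermitian $n\times n$ matrices, and $B_{s,t}\ge0$ for $s<t$;
\item[(iii)] $\bar m_tm_t^\top+B_t-tI$ is a martingale.
\end{enumerate}
We write $N=B+\qv{\bar m,m^\top}$ and $\tilde N_t=N_t-tI$.
\end{definition}

The process $N$ is increasing, $\tilde N$ is a martingale, and $d\pv{\bar m,m^\top}\le I\,dt$.

\begin{lemma}\label{lem:pair}
Fix a filtered probability space $(\Omega,(\F_t),Q)$ satisfying the usual conditions. The relations
\begin{equation}
m^k_{s,t}=D(\Phi,\chi^k_{s,t}),\qquad B^{jk}_{s,t}+\bar m^j_{s,t}m^k_{s,t}=D(\chi^j_{s,t},\chi^k_{s,t})\label{eq:pair}
\end{equation}
define a bijection between characteristic pairs and those causal measurements which satisfy \eqref{eq:fact} and have reference amplitude $0$ and reference law $Q$.
\end{lemma}

\begin{proof}
Given the measurement, define $m_{s,t}$ by \eqref{eq:pair} and put $V^{jk}_{s,t}=D(\chi^j_{s,t},\chi^k_{s,t})$. Both are $\F_t$-measurable. By \eqref{eq:causal}, their conditional means given $\F_s$ are $0$ and $(t-s)I$. For $r<s<t$ we have $\chi^k_{r,t}=\chi^k_{r,s}+\chi^k_{s,t}$. So \eqref{eq:fact} gives
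\begin{equation}
m_{r,t}=m_{r,s}+m_{s,t},\qquad V_{r,t}=V_{r,s}+V_{s,t}+\bar m_{r,s}m_{s,t}^\top+\bar m_{s,t}m_{r,s}^\top.\label{eq:add}
\end{equation}
Hence $m_{0,t}$ and $V_{0,t}-tI$ are martingales, and we take c\`adl\`ag versions. By \eqref{eq:add}, the matrix $B_{s,t}=V_{s,t}-\bar m_{s,t}m_{s,t}^\top$ is additive over intervals. It is non-negative by \eqref{eq:CS}, applied to $\Phi$ and linear combinations of the $\chi^k_{s,t}$. In particular $|m_{0,t}|^2\le\tr V_{0,t}$ is integrable. Thus $(m,B)$ is a characteristic pair.

Conversely, given the pair, put $V_{s,t}=B_{s,t}+\bar m_{s,t}m_{s,t}^\top$. Define a random form on the span of $\Phi,\chi^1_{s,t},\dots,\chi^n_{s,t}$ by the matrix
\[
\Theta_{s,t}=\begin{pmatrix}1&m_{s,t}^\top\\ \bar m_{s,t}&V_{s,t}\end{pmatrix}\ge0.
\]
Its conditional mean given $\F_s$ is $\operatorname{diag}(1,(t-s)I)$, the Gram matrix of these vectors. For a partition of $[0,T]$, define $D$ on the tensor product of the spans as the tensor product of the forms. The identities \eqref{eq:add} hold, so these definitions agree under refinement. They give a non-negative form on a subspace of $\Gamma$. This subspace is dense, since it contains all products of vectors $\chi^k_{s,t}$ over disjoint intervals.

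Successive conditioning gives $\E D(\xi,\eta)=\langle\xi,\eta\rangle$. By the Cauchy--Schwarz inequality, $D$ extends to a bounded $L^1$-valued form on $\Gamma$. Define $M$ by $\langle\xi,M(E)\eta\rangle=\E(1_ED(\xi,\eta))$. This is a normalized positive operator valued measure. Its vacuum law is $Q$, and it has the same null sets as $Q$. For partitions containing $s$ and $t$, conditioning on $\F_s$ gives causality and the product form gives \eqref{eq:fact}. Both extend to all vectors by continuity. Finally, \eqref{eq:fact} and \eqref{eq:pair} force this product form, so $M$ is unique.
\end{proof}

The next lemma converts integrals in Fock space into classical integrals with respect to the pair.

\begin{lemma}\label{lem:ito}
Assume \eqref{eq:fact}. Let $\xi_0,\eta_0\in\mathsf k\otimes\Phi$, let $a_j,a'_j$ be adapted for $0\le j\le n$, and let
\[
d\xi_t=a_0\,dt+\sum_ja_j\,d\chi^j,\qquad d\eta_t=a'_0\,dt+\sum_ka'_k\,d\chi^k .
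\]
Then, for each $t$, almost surely,
\begin{align}
D(\xi_t,\eta_t)={}&\langle\xi_0,\eta_0\rangle+\int_0^t\big(D(a_0,\eta)+D(\xi,a'_0)\big)ds+\sum_{j,k}\int_0^tD(a_j,a'_k)\,dN^{jk}\nonumber\\
&+\sum_j\int_0^tD(a_j,\eta)\,d\bar m^j+\sum_k\int_0^tD(\xi,a'_k)\,dm^k.\label{eq:ito}
\end{align}
Here the sums run from $1$ to $n$, and each integrand is a predictable representative of its $dt\otimes Q$ equivalence class.
\end{lemma}

\begin{proof}
The compensator of $N$ is $tI$, and $d\pv{\bar m,m^\top}\le I\,dt$. So the integrals do not depend on the choice of predictable representatives.

First take step integrands. On a step beginning at $s$, write $\xi_t=p_t+\sum_ja_j\otimes\chi^j_{s,t}$, where $p_t=\xi_s+(t-s)a_0$. Define $p'_t$ from $\eta$ in the same way. Equations \eqref{eq:fact} and \eqref{eq:pair} give
\begin{align*}
D(\xi_t,\eta_t)={}&D(p_t,p'_t)+\sum_jD(a_j,p'_t)\bar m^j_{s,t}+\sum_kD(p_t,a'_k)m^k_{s,t}\\
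&+\sum_{j,k}D(a_j,a'_k)\big(B^{jk}_{s,t}+\bar m^j_{s,t}m^k_{s,t}\big),\\
D(a_j,\eta_t)={}&D(a_j,p'_t)+\sum_kD(a_j,a'_k)m^k_{s,t}\qquad(0\le j\le n),
\end{align*}
and the analogous formula for $D(\xi_t,a'_k)$. The coefficients are polynomials in $t$ whose own coefficients are $\F_s$-measurable. The classical product rule now gives \eqref{eq:ito}, with left limits as the predictable representatives.

To pass to the limit, put $\|\eta\|_*^2=\|\eta_0\|^2+\sum_{k=0}^n\|a'_k\|_{L^2}^2$. Let $\hat\eta_t=\eta_t-\int_0^ta'_0\,ds$, and define
\[
\Xi(\eta)=2\sup_tD_t[\hat\eta_T]+2T\int_0^TD[a'_0]\,ds .
\]
The vector $\hat\eta_t$ is the orthogonal projection of $\hat\eta_T$ onto $\mathsf k\otimes\Gamma_{0,t}$. This projection commutes with $M(\F_t)$, so $D[\hat\eta_t]\le D_t[\hat\eta_T]$. With the Cauchy--Schwarz inequality we get $D[\eta_t]\le\Xi(\eta)$ almost surely, for each $t$. Doob's and Markov's inequalities give $Q(\Xi(\eta)>\lambda)\le C_T\|\eta\|_*^2/\lambda$. By \eqref{eq:CS}, for adapted $a,a'$,
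\[
\int_0^T|D(a,\eta)|^2dt\le\Xi(\eta)\int_0^TD[a]\,dt,\qquad\E\int_0^T|D(a,a')|\,dt\le\|a\|_{L^2}\|a'\|_{L^2}.
\]

Now approximate all integrands in $L^2$ by adapted step functions. By the second bound, every integrand in \eqref{eq:ito} converges in $L^1(dt\otimes Q)$, so the limit has a predictable representative. The $ds$ and $dN$ integrals converge in $L^1$, because $|dN^{jk}|\le d\tr N$ and $\tr N$ has compensator $nt$. By the first bound and sesquilinearity, the integrands of $dm$ and $d\bar m$ converge in $L^2(dt)$ in probability. Their integrals therefore converge in probability. The left side converges in $L^1$.
\end{proof}

We can now prove the main theorem, which we state for a general reference amplitude.

\begin{theorem}\label{thm:main}
Let $M$ be a causal measurement and $z$ a reference amplitude. The following are equivalent.
\begin{enumerate}
\item[(a)] $M$ has a recursive filter.
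\item[(b)] $M$ has classical memory.
\item[(c)] There is a characteristic pair $(m,B)$ under $Q$ such that, for every system, $\sigma_t$ has a version which is c\`adl\`ag in trace norm and satisfies, for all bounded $X$,
\begin{align}
d\sigma_t(X)={}&\sigma_t(\mathcal LX)\,dt+\sum_k\big(\sigma_{t-}(X\ell_k)\,dm^k_t+\sigma_{t-}(\ell_k^*X)\,d\bar m^k_t\big)\nonumber\\
&+\sum_{j,k}\sigma_{t-}(\ell_j^*X\ell_k)\,d\tilde N^{jk}_t.\label{eq:linear}
\end{align}
\end{enumerate}
The pair in (c) is unique. Conversely, fix a continuous $z$ and a characteristic pair on any filtered probability space $(\Omega,(\F_t),Q)$ satisfying the usual conditions. Exactly one causal measurement on this space has reference amplitude $z$ and reference law $Q$ and satisfies (c) with this pair.
\end{theorem}

\begin{proof}
We may take $z=0$. Lemma~\ref{lem:fact} shows that (a) implies (b).

Assume (b), and take the pair from Lemma~\ref{lem:pair}. Regard $\sigma_t$ as a trace class operator. By \eqref{eq:master}, $\E[\sigma_T|\F_t]=\mathcal T_{t,T}\sigma_t$, where $\mathcal T_{t,T}$ is the propagator of the master equation. This propagator is invertible and norm continuous in $t$. The martingale on the left has a c\`adl\`ag version, as follows from Doob's inequality on approximating $\sigma_T$ by simple functions. Hence so does $\sigma_t$. Now $\sigma_t(X)=D(\Psi_t,X\Psi_t)$. Apply Lemma~\ref{lem:ito} to $\xi=\Psi$ and $\eta=X\Psi$, and use $\sigma_{t-}$ to form the predictable representatives. Since $dN=d\tilde N+I\,dt$, the result is \eqref{eq:linear}.

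Assume (c). For a qubit, \eqref{eq:linear} is a finite-dimensional linear equation with bounded coefficients. Hence $\sigma_t=\mathcal R_{s,t}\sigma_s$, where the fundamental solution $\mathcal R_{s,t}$ is $\F_t$-measurable and involves only the coefficients on $[s,t]$. Let $R(\omega,\rho)=\mathcal R_{s,t}\rho/\tr(\mathcal R_{s,t}\rho)$ when this is a state, and $R(\omega,\rho)=\rho$ otherwise. Since $\sigma_s(I)$ and $\sigma_t(I)$ are positive $P$-a.s., this proves (a).

For uniqueness, take $\mathsf h=\C$, $H=0$ and $L=z+h$, with $h\in\C^n$ constant. The law of the record is $Q_h=P_{\psi(z+h)}$, and \eqref{eq:linear} gives
\begin{equation}
\frac{dQ_h}{dQ}\Big|_{\F_t}=\mathcal E\big(2\re h^\top m+h^\dagger\tilde Nh\big)_t.\label{eq:lik}
\end{equation}
This vanishes only if one of the jump factors $1+2\re h^\top\Delta m+h^\dagger\Delta Nh$ vanishes. On each path these are countably many non-zero real polynomials in $h$. By Fubini's theorem, for almost every $h$ the density is almost surely positive. It then determines its stochastic logarithm. Varying $h$ determines $m$ and $\tilde N$, and hence $B$. The converse now follows from Lemmas~\ref{lem:fact} and~\ref{lem:pair}.
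\end{proof}

\begin{remark}\label{rem:h}
The last paragraph of the proof also shows that, under (a)--(c), $z+h$ is a reference amplitude for almost every $h\in\C^n$.
\end{remark}

In the Hilbert--Schmidt space, \eqref{eq:linear} is a linear equation with bounded coefficients, so its solution is unique \cite{Met}. The record therefore enters the filter only through the $n^2+2n$ real components of $m$ and $\tilde N$. Notice also that (a) refers only to qubits, while (c) covers every system. In the other direction, the commuting measurement of Example~\ref{ex:parity} has no recursive filter.

\subsection{General Quantum Filter}

Let $M$ satisfy the conditions of Theorem~\ref{thm:main}. Let $m^c$ be the continuous martingale part of $m$, and write $d\pv{\bar m^c,(m^c)^\top}=c_t\,dt$. Let $\mu$ be the jump measure of $(m,B)$, with marks $(x,b)\ne0$, where $x\in\C^n$ and $b\ge0$. At such a jump $\Delta N=\bar xx^\top+b$, which has positive trace. Since $N$ has compensator $tI$, the $Q$-compensator of $\mu$ has the form $\nu_t(dx,db)\,dt$, and almost everywhere
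\begin{equation}
c_t+\int(\bar xx^\top+b)\,d\nu_t\le I.\label{eq:budget}
\end{equation}
To each mark we attach the completely positive map
\[
\mathcal JX=\mathcal J_{t,x,b}X=(I+x^\top\ell)^*X(I+x^\top\ell)+\sum_{j,k}b_{jk}\,\ell_j^*X\ell_k .
\]

\begin{theorem}\label{thm:filter}
Let $M$ have a recursive filter. For every system, under the physical law $P$, the process $w$ defined by $w_0=0$ and
\[
dw_t=dm^c_t-\sum_k\big(\pi_t(\ell_k)\,d\pv{m^c,m^{c,k}}_t+\pi_t(\ell_k^*)\,d\pv{m^c,\bar m^{c,k}}_t\big)
\]
is a continuous martingale, and $\mu$ has compensator $\pi_{t-}(\mathcal JI)\,d\nu_t\,dt$. For every bounded self-adjoint $X$, the filter is given by Eq.~\eqref{eq:filter}. The jump integrand is taken to be zero where $\pi_{t-}(\mathcal JI)=0$.
\end{theorem}

\begin{proof}
By \eqref{eq:linear}, the continuous martingale part of $\sigma(X)$ under $Q$ is $2\re\sum_k\int\sigma(X\ell_k)\,dm^{c,k}$. At a jump, $\sigma_t(X)=\sigma_{t-}(\mathcal JX)$. For $X=I$ these formulas describe the density of $P$. The statements about $w$ and $\mu$ thus follow from Girsanov's theorem for absolutely continuous measures \cite[\S III.3]{JS}. The local martingale $w$ is a martingale because its bracket is bounded.

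By \eqref{eq:master}, $\pi_t(X)-\int_0^t\pi_s(\mathcal LX)\,ds$ is a bounded $P$-martingale. Under $P$, the process $\sigma(I)$ and its left limits are positive. It\^o's formula for $\sigma(X)/\sigma(I)$ identifies the continuous martingale part as the $dw$ term in \eqref{eq:filter}; the scalar $z_k$ cancels in its coefficient. The jumps are the values of the predictable integrand in the last term of \eqref{eq:filter} at the atoms of $\mu$. A purely discontinuous martingale is determined by its jumps, so that term is the remaining part \cite[\S II.1]{JS}.
\end{proof}

\subsection{Commuting Measurements}

For commuting observables, the data $m^c$ and $\nu$ are much more restricted.

\begin{theorem}\label{thm:proj}
Let $M$ be projective and have a recursive filter. For $dt\otimes Q$-almost every $(t,\omega)$ there are unit vectors $u_1,\dots,u_d\in\C^n$, non-zero projections $\Pi_1,\dots,\Pi_r$ on $\C^n$, and vectors $\alpha_i\in\Ran\Pi_i$, with the following properties.
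\begin{enumerate}
\item[(i)] The spaces $\C u_l$ and $\Ran\Pi_i$ are mutually orthogonal. In particular $d+r\le n$.
\item[(ii)] The covariance rate of $m^c$, as a process in $\R^{2n}$, is that of $\sum_l\bar u_lW_l$, where the $W_l$ are independent standard real Wiener processes.
\item[(iii)] The measure $\nu_t$ consists of $r$ atoms. If the $i$th atom has mass $\nu_i$ and map $\mathcal J_i$, then
\[
\nu_i\,\mathcal J_iX=\sum_{k=1}^n(\Pi_iL+\alpha_i)_k^*\,X\,(\Pi_iL+\alpha_i)_k .
\]
\end{enumerate}
\end{theorem}

Thus the coefficients in \eqref{eq:filter} are those of $d$ homodyne detectors on the modes $u_l$ and $r$ photon counters with local oscillators $\alpha_i$. The $i$th counter does not distinguish between the modes in $\Ran\Pi_i$.

\begin{proof}
We first show that every real square integrable $Q$-martingale $Y$ with $Y_0=0$ satisfies
\begin{equation}
\frac{d\pv{Y,Y}}{dt}=\Big|\frac{d\pv{\bar m,Y}}{dt}\Big|^2.\label{eq:key}
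\end{equation}
For this we may take $z=0$. Since $M$ is projective, the vector $\xi=(\int Y_T\,dM)\Phi$ satisfies $\|\xi\|^2=\E Y_T^2$ and $D(\Phi,\xi)=Y_T$. It is orthogonal to $\Phi$, so $\xi=\sum_k\int a_k\,d\chi^k$. Lemma~\ref{lem:ito} gives $Y_T=\int\theta^\top dm$, where $\theta_k=D(\Phi,a_k)$. Write $d\pv{\bar m,m^\top}=\kappa\,dt$, so that $0\le\kappa\le I$. By \eqref{eq:CS},
\[
\E Y_T^2=\E\int\theta^\dagger\kappa\theta\,dt\le\E\int|\theta|^2dt\le\sum_k\|a_k\|_{L^2}^2=\E Y_T^2 .
\]
Hence $\kappa\theta=\theta$ almost everywhere. This gives $d\pv{\bar m,Y}=\theta\,dt$ and $d\pv{Y,Y}=|\theta|^2dt$, which proves \eqref{eq:key}.

\emph{The continuous part.} At each $(t,\omega)$, factor the real covariance rate of $m^c$ as in (ii), with vectors $u_l$ which are linearly independent over $\R$. Apply \eqref{eq:key} to $Y=2\re v^\top m^c$, for $v$ in a countable dense subset of $\C^n$. Outside a single null set we obtain $|\tau|^2=|\sum_l\tau_lu_l|^2$, where $\tau_l=2\re v^\top\bar u_l$. These vectors $\tau$ are dense in $\R^d$. Therefore each $u_l$ is a unit vector. Also $c_t=\sum_lu_lu_l^\dagger$.

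\emph{The jump part.} Let $A$ be a closed ball in the space of marks which does not contain $0$, and put
\[
\mathcal N_t=\mu([0,t]\times A),\qquad a(A)=\int_A\bar x\,d\nu_t,\qquad\Pi(A)=\int_A(\bar xx^\top+b)\,d\nu_t .
\]
By Theorem~\ref{thm:filter}, the intensity of $\mathcal N$ under $Q_h$ is
\begin{equation}
\lambda(h)=\nu_t(A)+2\re h^\dagger a(A)+h^\dagger\Pi(A)h.\label{eq:lam}
\end{equation}
It is bounded, by \eqref{eq:budget}. Fix $h$ such that $z+h$ is a reference amplitude, and let $m^h$ and $N^h$ be the corresponding processes. The process $Y=\mathcal N-\int\lambda(h)\,dt$ is a square integrable $Q_h$-martingale.

Apply \eqref{eq:lik} and Girsanov's theorem with $Q_h$ as the reference law. The intensity of $\mathcal N$ under $Q_{h+\epsilon}$ is then $\lambda(h)+2\re\epsilon^\dagger\vartheta+\epsilon^\dagger S\epsilon$. Here $\vartheta\,dt$ and $S\,dt$ are the $Q_h$-compensators of $\Delta\bar m^h\,d\mathcal N$ and $\Delta N^h\,d\mathcal N$. In particular $\vartheta\,dt=d\pv{\bar m^h,Y}$ under $Q_h$. By Remark~\ref{rem:h}, we can compare this intensity with $\lambda(h+\epsilon)$ for a countable dense set of $\epsilon$ for which all the laws are equivalent. We find $\vartheta=a(A)+\Pi(A)h$. Equation \eqref{eq:key}, for the reference amplitude $z+h$, now gives
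\[
\lambda(h)=|a(A)+\Pi(A)h|^2 .
\]
Outside a single null set, this holds for a countable dense set of $h$ and for all such balls $A$ with rational centre and radius. Comparing coefficients with \eqref{eq:lam} yields
\begin{equation}
\Pi(A)^2=\Pi(A),\qquad\Pi(A)a(A)=a(A),\qquad\nu_t(A)=|a(A)|^2.\label{eq:proj}
\end{equation}

If $\nu_t(A)>0$, then $\Pi(A)$ is a non-zero projection. Taking traces in \eqref{eq:budget} shows that at most $n$ disjoint balls can have positive measure. So $\nu_t$ consists of finitely many atoms. Let $A_i$ isolate the $i$th atom, and set $\Pi_i=\Pi(A_i)$ and $\alpha_i=a(A_i)-\Pi_iz(t)$. Expanding $\mathcal J_i$ and using \eqref{eq:proj} gives (iii).

Finally, \eqref{eq:budget} reads $\sum_lu_lu_l^\dagger+\sum_i\Pi_i\le I$. Projections whose sum is at most $I$ are mutually orthogonal, which proves (i).
\end{proof}

Some examples show the range of these results.

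\begin{example}
Take $n=1$, $z=0$ and $B=0$. The characteristic pairs are then the martingales with $m_0=0$ and $\pv{\bar m,m}_t=t$. A real Wiener process gives homodyne detection, and a complex one gives heterodyne detection. A centred L\'evy process of variance $t$ with a non-zero diffuse L\'evy measure gives a continuum of jump types on a single channel. The last two cases show that Theorem~\ref{thm:proj} needs projectivity.
\end{example}

\begin{example}
In the same setting, let $m$ be the normalized Az\'ema martingale. The matrices $\Theta_{s,t}$ have rank one, so $M(E)=\mathcal I^*1_E\mathcal I$, where $\mathcal I:\Gamma\to L^2(Q)$ is the isometry given by multiple integrals. In the natural filtration of $m$, this isometry is onto \cite{Eme}, and hence $M$ is projective. Since $m$ has infinitely many jumps near $t=0$, the counting rate in Theorem~\ref{thm:proj} need not be integrable in time. This Fock space realization is due to Parthasarathy \cite{Par90}.
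\end{example}

\section{Application to Fixed Homodyne and Counting Outputs}

\subsection{When the Filter Is Linear in the Innovations}

Let $F$ be a complex and $G$ a real $q\times n$ matrix, both constant. As in Ref.~\cite{EWP}, consider the outputs $Y_i(t)=U_t^*Z_i(t)U_t$, where
\[
Z_i=\sum_k\big(\bar F_{ik}A_k^*+F_{ik}A_k+G_{ik}\Lambda_{kk}\big),\qquad1\le i\le q.
\]
The It\^o table gives the known commutation conditions \cite{Par,Bar06},
\begin{equation}
FF^\dagger\text{ is real},\qquad G_{ik}F_{jk}=G_{jk}F_{ik}\quad\text{for all }i,j,k,\label{eq:comm}
\end{equation}
which we assume. Call channel $k$ \emph{counted} if the column $g_k$ of $G$ is non-zero. The $k$th column of $F$ is then $\bar a_kg_k$ for some $a_k\in\C$. Let $F_0$ be $F$ with the counted columns set to zero. The matrix $C=F_0F_0^\dagger$ is real, and we write $\Ran C$ for its range in $\R^q$. Let $\mathsf Y$ be the set of distinct non-zero columns of $G$. For $y\in\mathsf Y$, put $I_y=\{k:g_k=y\}$ and $d_y=|I_y|$.

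Up to a deterministic drift, $Z=Z^0+\sum_yy\,\mathcal N_y$, where
\[
Z^0=\bar F_0A^*+F_0A,\qquad\mathcal N_y=\sum_{k\in I_y}\big(\Lambda_{kk}+a_kA_k^*+\bar a_kA_k+|a_k|^2t\big).
\]
In the state $\psi(f)$ these processes are independent. The process $Z^0$ is Brownian, with covariance rate $C$ and drift $2\re F_0f\in\Ran C$. The process $\mathcal N_y$ is Poisson with rate $\sum_{k\in I_y}|f_k+a_k|^2$ \cite{Par}. All of them can be read from the path of $Z$, because the jump sizes $y$ are distinct.

The measurement has classical memory by Remark~\ref{rem:alg}. Take $z_k=1-a_k$ on the counted channels and $z_k=0$ on the others. Every coherent law is absolutely continuous with respect to $P_{\psi(z)}$, so $z$ is a reference amplitude. Comparing the classical likelihood ratio with \eqref{eq:lik} gives
\[
m^c=F_0^\top C^+Z^0,\qquad m^k-m^{c,k}=\tilde N^{kk}=d_y^{-1}\mathcal N_y-t\quad(k\in I_y).
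\]
All other entries of $m-m^c$ and $\tilde N$ vanish. With $\pi=\pi_{t-}$, define
\begin{align*}
\zeta_0&=2\re F_0\big(\pi(XL)-\pi(X)\pi(L)\big),\qquad
\lambda_y=\sum_{k\in I_y}\pi\big((L_k+a_k)^*(L_k+a_k)\big),\\
\gamma_y&=\lambda_y^{-1}\sum_{k\in I_y}\pi\big((L_k+a_k)^*X(L_k+a_k)\big)-\pi(X),
\end{align*}
with $\gamma_y=0$ if $\lambda_y=0$. Theorem~\ref{thm:filter} reduces to the standard mixed filter (compare Refs.~\cite{BB,BH}),
\begin{equation}
d\pi_t(X)=\pi_t(\mathcal LX)\,dt+\zeta_0^\top C^+dW^0+\sum_y\gamma_y(d\mathcal N_y-\lambda_y\,dt),\label{eq:mixed}
\end{equation}
where $dW^0=dZ^0-2\re F_0\pi(L)\,dt$. The innovation of $Y$, and the quantities $\Sigma$ and $\zeta$ of Ref.~\cite{EWP} divided by $dt$, are
\[
dW=dW^0+\sum_yy\,(d\mathcal N_y-\lambda_y\,dt),\qquad\Sigma=C+\sum_y\lambda_yyy^\top,\qquad\zeta=\zeta_0+\sum_y\lambda_y\gamma_yy .
\]

\begin{theorem}\label{thm:gain}
Assume \eqref{eq:comm}. The following are equivalent.
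\begin{enumerate}
\item[(i)] For every system and every bounded self-adjoint $X$, there is a predictable gain $\beta$ such that $d\pi_t(X)=\pi_t(\mathcal LX)\,dt+\beta^\top dW$.
\item[(ii)] The vectors in $\mathsf Y$ are linearly independent modulo $\Ran C$.
\end{enumerate}
In this case one can take $\beta=\Sigma^+\zeta$.
\end{theorem}

\begin{proof}
Compare continuous parts and jumps with \eqref{eq:mixed}. A gain is valid exactly when, $dt\otimes P$-almost everywhere,
\begin{equation}
C\beta=\zeta_0,\qquad\lambda_y(y^\top\beta-\gamma_y)=0\quad(y\in\mathsf Y).\label{eq:gain}
\end{equation}
Under (ii), the map $\beta\mapsto(C\beta,(y^\top\beta)_y)$ is onto $\Ran C\times\R^{\mathsf Y}$. Since $\zeta_0\in\Ran C$, Eq.~\eqref{eq:gain} has a solution, and any solution satisfies $\Sigma\beta=\zeta$. Adding a vector in $\ker\Sigma$ preserves \eqref{eq:gain}. So $\Sigma^+\zeta$ is a solution as well. It is integrable with respect to $W$, because $\beta^\top\Sigma\beta=\zeta_0^\top C^+\zeta_0+\sum_y\lambda_y\gamma_y^2$ is bounded.

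If (ii) fails, then $\sum_ys_yy=Cv$ for some real $s_y$ and some $v\in\R^q$, with $s_{y_0}\ne0$ for some $y_0$. When all $\lambda_y$ are positive, \eqref{eq:gain} forces
\begin{equation}
\sum_ys_y\gamma_y=v^\top\zeta_0.\label{eq:obstruction}
\end{equation}
Take a qubit with $\rho_0=I/2$, $H=0$ and $X=|1\rangle\langle1|$. Let $L_k=z_kI$, except for one $k\in I_{y_0}$, where $L_k=z_kI+X$. Then all $\lambda_y$ are positive, $\zeta_0=0$, and $\gamma_y=0$ for $y\ne y_0$. With $p=\pi(X)$,
\[
\gamma_{y_0}=\frac{3p(1-p)}{d_{y_0}+3p}.
\]
Here $p$ is the posterior probability of the Poisson rate $d_{y_0}+3$ against the rate $d_{y_0}$, so $0<p<1$ at all times. This contradicts \eqref{eq:obstruction}.
\end{proof}

The sufficiency of (ii) is close to Belavkin's result \cite{Bel}, where the output differentials are assumed to span an algebra under the It\^o product.

\subsection{Comparison with Results in Ref.~\cite{EWP}}

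We refer to the arXiv version of March 2015. Suppose that $q=n$ and that $\Sigma$ is invertible. Then
\[
n\le\dim(\Ran C+\operatorname{span}\mathsf Y)\le\operatorname{rank}C+|\mathsf Y|\le n .
\]
So (ii) holds, and Theorem~\ref{thm:gain} recovers the gain $\Sigma^{-1}\zeta$ of Theorem 3.2 of Ref.~\cite{EWP}. For the beam splitter considered there, $F=\operatorname{diag}(1,0)$ and $G=\operatorname{diag}(0,1)$. Condition (ii) does not involve the system, so the gain $\Sigma^+\zeta$ is also valid at zero reflectivity, where $\Sigma$ is singular.

The restriction $q=n$ matters. For the single output $Z=\Lambda_{11}+A_2+A_2^*$ we have $\Sigma\ge1$, but (ii) fails. No gain then gives the filter for all systems, and one must use \eqref{eq:mixed}.

Finally, the conditions relating $F$ and $G$ in Theorem 3.1 of Ref.~\cite{EWP} amount to the second condition of \eqref{eq:comm} summed over $k$. The condition is needed for each $k$ separately. For example, $Z_1=\Lambda_{11}+A_2+A_2^*$ and $Z_2=\Lambda_{22}+A_1+A_1^*$ satisfy the summed condition, and they do not commute.

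\section{Conclusions}

For finitely many vacuum channels and bounded system coefficients, we have shown that a causal measurement has a recursive filter if and only if it has classical memory. These measurements are parameterized by characteristic pairs, and their filters are always of jump-diffusion type. For commuting observables, the filter is at almost every instant that of homodyne detectors and displaced photon counters on orthogonal modes. For the constant-coefficient outputs of Ref.~\cite{EWP}, we have also found exactly when the filter of every system is linear in the innovations. The necessity statements concern measurements which work for all qubit systems. They do not exclude a recursive filter for one particular system under some other measurement.

\end{document}
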